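# The Optimal Trade-off between Regret and Communication in Distributed Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits $m$ online learners must exchange to predict with a kernel as well as one learner that sees all the data. For smooth convex losses, $T$ rounds of i.i.d. inputs with noise level $\sigma$, and $b$ bits per learner, the minimax regret is $\Theta(m+\sigma\sqrt{mT}+\min\{mT/b,\ \sigma m\sqrt T\})$. In particular, for constant noise and $T\ge m$, a total of $O(m^{3/2}T^{1/2})$ bits retains the serial regret bound. This improves the bound $O(m^2T^{3/2})$ of Kamp, Bothe, Boley, and Mock to the optimal order and meets their efficiency criterion without truncating the model. The protocol uses shared randomness and never transmits a support vector. We also determine the trade-off for Lipschitz losses, and give a second protocol for time-variant distributions and arbitrary input sequences.

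## 1 Introduction

We study $m$ learners that serve predictions on separate data streams for $T$ rounds and are linked through a coordinator. Their combined loss should be close to that of a serial learner processing all $mT$ inputs, and they should exchange as little as possible. Periodic averaging attains the first goal [3], and dynamic averaging reduces the number of synchronizations [2]. Kernel models add a difficulty, because each message grows with the number of support vectors.

Kamp, Bothe, Boley, and Mock [1] carried dynamic averaging over to kernels. Their Thm. 7 bounds the communication by
$$\frac{\eta}{\sqrt\Delta}\,L_{\mathcal D}(T,m)\cdot 2m|\overline S_T|B_\alpha+m|\overline S_T|B_x .$$
Here $L_{\mathcal D}$ is the cumulative loss, $\eta$ and $\Delta$ are parameters, $|\overline S_T|\le mT$ counts the support vectors, and $B_\alpha,B_x$ are the sizes of a coefficient and a support vector. They evaluate this as $O(m^2T^{3/2})$ for loss bounds of order $\sqrt T$, and observe that it violates their efficiency criterion. Truncating the models bounds the message size, but the truncation error enters their loss bound multiplied by $T$. They leave open whether random features admit tight bounds on loss and communication together.

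In this paper we answer that question and find the best possible communication bound up to a constant factor. Every learner keeps its support vectors to itself, and a synchronization exchanges projections on fresh random features, at a constant amortized number of bits each (Sec. 2). For static distributions and smooth losses, this attains the minimax regret for every bit budget (Sec. 3). At constant noise and for $T\ge m$, the serial regret costs $O(m\sqrt{mT})$ bits for every bounded kernel and every input dimension. This is less than the bound above by a factor $T\sqrt m$. A second protocol needs no distributional assumption and uses an additional factor $\log^2T$.

The closest earlier technique is CORE by Yue et al. [5]. It exchanges projections on common Gaussian vectors and optimizes a smooth linear model offline to accuracy $\varepsilon$ with $O(1/\varepsilon)$ real numbers per machine. We take the common projections from there, and the use of a fresh random feature [6] in each step from Dai et al. [7]. For batch ridge regression, $O(\sqrt N\log N)$ random features suffice on $N$ examples [8], and distributed versions are known under conditions on the number of machines [9,10]. For Lipschitz losses and the Euclidean ball, Acharya et al. [4] attain the centralized risk with $\widetilde O(m^2T)$ bits, where the hidden logarithms depend on the dimension. Online protocols with quantized messages have been analyzed for a fixed finite dimension or a fixed set of features [11,12], and bit lower bounds are known for batch estimation over smoothness classes [13]. What we add is the regret against the whole unit ball of the kernel space, counted in bits, with matching upper and lower bounds and no logarithmic gap. The assumptions and limits of these results are discussed in Sec. 4.

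## 2 Distributed Online Learning with Sketched Kernel Models

This section fixes the model, recalls the efficiency criterion, and describes the two protocols.

*Preliminaries:* In round $t\in[T]$, learner $i\in[m]$ holds a **local model** $f_t^i:X\to\mathbb R$, receives $(x_t^i,y_t^i)$, and suffers the loss $\ell(f_t^i(x_t^i),y_t^i)$. Between rounds, learners and coordinator may exchange bits. All parties have access to shared random coins. A local model is a function of the round, the coins, the learner's past inputs, and the bit string it has received so far. Thus arrival times carry no free information. For a protocol $\Pi$, let $L_\Pi$ be the **cumulative loss** and $C_\Pi$ the **cumulative communication**, that is, the number of bits sent over all links in both directions.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with $k(x,x)\le1$. We compete with reference models $u\in\mathcal H$ with $\|u\|\le1$. The loss is non-negative and convex in the prediction. It is **smooth** if its derivative $\ell'$ in the prediction is 1-Lipschitz. Other radii and smoothness constants reduce to these by rescaling. Omitting the label, a smooth loss satisfies the standard inequalities
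$$\tfrac12(\ell'(z)-\ell'(w))^2\le \ell(z)-\ell(w)-\ell'(w)(z-w)\le\tfrac12(z-w)^2,\qquad \ell'(z)^2\le2\ell(z).\tag{1}$$

In the **static** case, all inputs are drawn independently from one distribution $P$. We write $F(f)=\mathbb E_P\,\ell(f(x),y)$ and $\|f\|_P^2=\mathbb E_Pf(x)^2$. The **regret** is $\mathbb EL_\Pi-mT\,F(u)$. The pair $(P,u)$ has **noise level** $\sigma\in(0,1]$ if $F(u)\le\sigma^2/2$. By Eq. 1, this implies $\mathbb E_P\,\ell'(u(x),y)^2\le\sigma^2$.

The serial baseline is Stochastic Gradient Descent (SGD), started at zero. For a step size $\eta\le1/2$, the usual telescoping argument and Eq. 1 bound its regret on $n$ inputs by $1/(2\eta)+\eta\sigma^2n$, as in [14]. The choice $\eta=1/(2+\sigma\sqrt n)$ gives the bound
$$\mathbf L(n)=1+\tfrac32\sigma\sqrt n .\tag{2}$$
For 1-Lipschitz losses the corresponding bound is $\mathbf L(n)=\sqrt n$.

*Efficiency Criterion:* We apply the criterion of [1] to regret bounds and expected communication. Its constants may not depend on $m$ or $T$.

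**Definition 1 (after [1]).** A protocol is **consistent** if its regret is $O(\mathbf L(mT))$, **adaptive** if $\mathbb EC_\Pi=O(m\,\mathbf L(mT))$, and **efficient** if it is both.

More generally, the **minimax regret** $R^*(m,T,b,\sigma)$ is the infimum of all $R$ with the following property. For every kernel and smooth loss, some protocol has regret at most $R$ and $\mathbb EC_\Pi\le mb$ on all pairs $(P,u)$ of noise level $\sigma$.

*Extension to Random Features:* For a function $\psi$ and a finite expansion $v=\sum_x\alpha_xk(x,\cdot)$, write $\psi[v]=\sum_x\alpha_x\psi(x)$. A **random feature** is a random function $\psi$ such that, for all $v$ and $x$,
$$\mathbb E\,\psi[v]\psi(x)=v(x),\qquad \mathbb E\,\psi[v]^2=\|v\|^2,\qquad \mathbb E\,\psi[v]^2\psi(x)^2\le3\|v\|^2 .\tag{3}$$
Every kernel has one. Take $\psi=\sum_rZ_r\Phi_r$ with an orthonormal basis $(\Phi_r)$ of $\mathcal H$ and independent standard Gaussians $Z_r$. The series converges almost surely at each $x$, and the last expectation in Eq. 3 equals $\|v\|^2k(x,x)+2v(x)^2$. Random Fourier features [6] also qualify, since they satisfy $\psi^2\le2$.

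Real numbers are sent through a **quantizer** whose scale adapts, in the spirit of Jayant [15]. Sender and receiver both know the current scale $q>0$. To transmit $a$, the sender finds the least integer $c\ge0$ with $2^{c-1}q\ge|a|$, and $2^{c-1}q$ becomes the new scale $q$. It then rounds $a$ at random to $\pm q$, with mean $a$. The message consists of $c$ in unary and the sign, which takes $c+2$ bits.

For a configuration $\mathbf v=(v^1,\dots,v^m)$ of finite expansions, where learner $i$ holds $v^i$, we write
$$v=\sum_iv^i,\qquad \|\mathbf v\|_*^2=\|v\|^2+\sum_i\|v^i\|^2 .$$
This norm comes from an inner product $\langle\cdot,\cdot\rangle_*$.

A **channel** with parameter $\epsilon$ has one quantizer per learner, with initial scale $\epsilon/\sqrt m$, and one at the coordinator, with initial scale $\epsilon$. A **call** on $\mathbf v$ draws a fresh shared feature $\psi$, and each learner $i$ sends $\psi[v^i]$ through its quantizer. The coordinator adds the received values, quantizes the sum, and sends the result $\hat z$ to all learners. The **output** of the call is the function $\hat z\psi$.

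*The Protocols:* The first protocol is built from a routine $\mathrm{Train}(n,K)$, which runs during $n$ rounds and makes $K$ calls. It is accelerated dual averaging [16] with each dual iterate replaced by a sketch. Let $n$ and $K\le mn$ be powers of two, and put
$$J=\min\{n,K\},\quad d=\frac KJ,\quad M=\frac{mn}J,\quad A_j=\frac{j(j+1)}2,\quad \lambda=\frac{2048}d,\quad \Lambda_j=6+\lambda j .$$
Split the rounds into $J$ consecutive batches of $M$ inputs each. Open a channel with $\epsilon=1$ and set $p_0=h_0=\hat h_0=0$. After batch $j$, the following steps are performed.

1. All learners form $o_j=(A_{j-1}p_{j-1}+j\hat h_{j-1})/A_j$.
2. Learner $i$ forms $g_j^i=\frac1M\sum\ell'(o_j(x),y)\,k(x,\cdot)$, summing over its own inputs in the batch, and $h_j^i=-\frac1{\Lambda_j}\sum_{s\le j}s\,g_s^i$.
3. The channel is called $d$ times on $\mathbf h_j$, and $\hat h_j$ is the mean of the outputs.
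4. All learners form $p_j=(A_{j-1}p_{j-1}+j\hat h_j)/A_j$.

The routine returns $p_J$.

The **epoch protocol** has a budget $b>0$. Let $t_0$ be the least power of two with $t_0\ge\max\{2,T/m\}$. Before round $t_0$, each learner predicts with its own SGD. For every power of two $n$ with $t_0\le2n\le T$, let
$$K_n=\min\Big\{\frac b{34}\sqrt{\frac nT},\ \frac{\sqrt{mn}}\sigma,\ mn\Big\}.$$
During rounds $n,\dots,2n-1$ the learners run $\mathrm{Train}(n,K)$, where $K$ is $K_n$ rounded down to a power of two. They predict with its result in rounds $2n,\dots,\min\{4n-1,T\}$. If $K_n<1$, they skip the routine and use the zero model.

The **tree protocol** is intended for arbitrary inputs. It represents gradient sums by a binary tree, as is done in private continual counting [17,18]. Let $T=2^\tau\ge2$ and $0<\eta\le1/(24m)$. Let $\kappa$ be the least number of the form $2^r$, $r\in\mathbb Z$, with $\kappa\ge2048\,m\eta\tau$. For $0\le l<\tau$ put
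$$\eta_l=\eta(2-l/\tau),\qquad \nu_l=\kappa2^l,$$
and open a channel for level $l$ with $\epsilon^2=\nu_l/\eta^2$.

Let $g_t^i=\ell'(f_t^i(x_t^i),y_t^i)\,k(x_t^i,\cdot)$. For a dyadic interval $I\subseteq[T]$ of length $2^{l(I)}$, let $\mathbf g_I=\sum_{t\in I}\mathbf g_t$. When a left child $I$ of level $l$ ends, channel $l$ is called on $\mathbf g_I$. It is called $\nu_l$ times if $\nu_l\ge1$, and otherwise once with probability $\nu_l$, as decided by a shared coin. Let $\hat g_I$ be the sum of the outputs divided by $\nu_l$. Learner $i$ predicts with
$$f_t^i=-\sum_{I\in\mathcal I(t)}\eta_{l(I)}\,(\hat g_I+g_I^i),$$
where $\mathcal I(t)$ is the set of left children whose sibling contains $t$. These intervals partition $[t-1]$.

## 3 Performance Guarantees

We begin with the channel. Its output need not lie in $\mathcal H$, but it is accurate at each point, and this is all that the loss depends on.

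**Lemma 2.** *Let a channel be called on $\mathbf v_1,\dots,\mathbf v_K$, where $K$ is bounded. Suppose that the occurrence and the argument of each call are determined before its feature and rounding coins are drawn. Let $W=\epsilon^2+\mathbb E\sum_{s\le K}\|\mathbf v_s\|_*^2<\infty$. Then, given the past, the output of call $s$ has mean $v_s(x)$ and second moment at most $w_s$ at every $x$, where $w_s$ does not depend on $x$ and*
$$\mathbb E\sum_{s\le K}w_s\le64W .$$
*The expected communication is at most $m\big(6\,\mathbb EK+\log_2(16W/\epsilon^2)\big)$.*

*Proof.* Both roundings are unbiased, so Eq. 3 gives the mean. Let $q_s^i$ and $q_s$ be the scales of learner $i$ and of the coordinator after call $s$. Let $z_s$ be the sum formed by the coordinator. A new scale is either half the old one or less than twice the absolute value of the transmitted number. Hence
$$(q_s^i)^2\le\tfrac14(q_{s-1}^i)^2+4\psi_s[v_s^i]^2,\qquad q_s^2\le\tfrac14q_{s-1}^2+4z_s^2 .$$
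The learners round independently. Given the past and $\psi_s$, the second moment of $z_s$ is therefore at most $\psi_s[v_s]^2+\sum_i(q_s^i)^2$. The squared output at $x$ is $q_s^2\psi_s(x)^2$. By Eq. 3, its mean given the past is at most
$$w_s=\tfrac14q_{s-1}^2+\sum_i(q_{s-1}^i)^2+48\|\mathbf v_s\|_*^2 .$$

Let $S'=\mathbb E\sum_{s=0}^K\sum_i(q_s^i)^2$ and $S=\mathbb E\sum_{s=0}^Kq_s^2$. Both are finite. Summing the recursions gives
$$S'\le S'/4+4W,\qquad S\le S/4+4W+4S' .$$
Thus $S'\le6W$ and $S\le38W$, and $\mathbb E\sum_sw_s\le S/4+S'+48W\le64W$.

A message that changes a scale from $q$ to $q'$ has $3+\log_2(q'/q)$ bits. These lengths telescope, so the total is
$$6mK+\sum_i\log_2\frac{\sqrt m\,q_K^i}{\epsilon}+m\log_2\frac{q_K}\epsilon .$$
By Jensen's inequality, the last two terms have expectation at most $\frac m2\log_2(S'S/\epsilon^4)\le m\log_2(16W/\epsilon^2)$. ∎

In both protocols, $W<\infty$ follows by induction over the calls, because $\ell'$ is Lipschitz. The error of a call scales with the norm of its argument, which is not bounded in advance. The growing regularizer $\Lambda_j$ produces a negative term in the analysis that compensates for this.

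**Lemma 3.** *Let $\ell$ be smooth, $F(u)\le1$, and $\mathbb E_P\,\ell'(u(x),y)^2\le\sigma^2\le1$. Then $\mathrm{Train}(n,K)$ sends at most $14mK$ bits in expectation, and*
$$\mathbb EF(p_J)-F(u)\le\frac6{n^2}+\frac{3000}K+\frac{\sigma^2K}{mn}.$$

*Proof.* Define
$$G_j[v]=\mathbb E_P\,\ell'(o_j(x),y)v(x),\qquad \delta_j^2=\mathbb E_P\big(\ell'(o_j(x),y)-\ell'(u(x),y)\big)^2 .$$
We have
$$A_j(p_j-o_j)=j(\hat h_j-\hat h_{j-1})=A_{j-1}(p_{j-1}-o_j)+j(u-o_j)+j(\hat h_j-u).$$
Expand $F$ around $o_j$, using the upper bound of Eq. 1 at $p_j$ and the lower bound at $p_{j-1}$ and $u$. Since $j^2\le2A_j$, this gives
$$A_jF(p_j)\le A_{j-1}F(p_{j-1})+jF(u)-\tfrac j2\delta_j^2+jG_j[\hat h_j-u]+\|\hat h_j-\hat h_{j-1}\|_P^2 .\tag{4}$$

We first bound the last term. Put $\Sigma=\sum_j\mathbb E\|\mathbf h_j\|_*^2$, so that the channel has $W=1+d\Sigma$. At each point, $\hat h_j-h_j$ is a mean of $d$ martingale differences. Lm. 2 therefore gives $\sum_j\mathbb E\|\hat h_j-h_j\|_P^2\le64W/d^2$. As $\|v\|_P\le\|v\|$ on $\mathcal H$,
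$$\sum_j\mathbb E\|\hat h_j-\hat h_{j-1}\|_P^2\le3\sum_j\mathbb E\|h_j-h_{j-1}\|^2+\frac{384}{d^2}+\frac{384}d\Sigma .\tag{5}$$

Next we treat the linear term. Let $\bar g_j$ be the mean of $g_j$ given everything before batch $j$, and let $\zeta_j=g_j-\bar g_j$. On $\mathcal H$ we have $G_j[v]=\langle\bar g_j,v\rangle$. The sketch $\hat h_j$ is unbiased, and $h_j$ depends on batch $j$ only through the summand $-j\zeta_j/\Lambda_j$. Hence
$$\sum_jj\,\mathbb EG_j[\hat h_j-u]=\sum_jj\,\mathbb E\langle g_j,h_j-u\rangle+Z,\qquad Z=\sum_j\frac{j^2}{\Lambda_j}\mathbb E\|\zeta_j\|^2 .\tag{6}$$
The function $U_j(v)=\sum_{s\le j}s\langle g_s,v\rangle+\frac{\Lambda_j}2\|v\|^2$ is minimized by $h_j$, so
$$U_j(h_j)=U_{j-1}(h_{j-1})+\tfrac{\Lambda_{j-1}}2\|h_j-h_{j-1}\|^2+j\langle g_j,h_j\rangle+\tfrac\lambda2\|h_j\|^2 .$$
Summing over $j$ and using $U_J(h_J)\le U_J(u)$ and $\Lambda_{j-1}\ge6$, we obtain
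$$\sum_jj\langle g_j,h_j-u\rangle\le\frac{\Lambda_J}2-3\sum_j\|h_j-h_{j-1}\|^2-\frac\lambda2\sum_j\|h_j\|^2 .\tag{7}$$

To compare the last sum with $\Sigma$, put $\zeta_s^i=g_s^i-\bar g_s/m$. Given the past, these are centered and independent over $i$. Moreover,
$$h_j^i-\frac{h_j}m=-\frac1{\Lambda_j}\sum_{s\le j}s\Big(\zeta_s^i-\frac{\zeta_s}m\Big),\qquad \sum_i\mathbb E\Big\|\zeta_s^i-\frac{\zeta_s}m\Big\|^2\le\sum_i\mathbb E\|\zeta_s^i\|^2=\mathbb E\|\zeta_s\|^2 .$$
Martingale differences are orthogonal, and $\sum_{j\ge s}\Lambda_j^{-2}\le2/(\lambda\Lambda_s)$. Thus $\sum_{j,i}\mathbb E\|h_j^i-h_j/m\|^2\le2Z/\lambda$. Since $\|\mathbf h_j\|_*^2=(1+\frac1m)\|h_j\|^2+\sum_i\|h_j^i-h_j/m\|^2$, it follows that
$$\frac\lambda2\sum_j\mathbb E\|h_j\|^2\ge\frac\lambda4\Sigma-\frac Z2=\frac{512}d\Sigma-\frac Z2 .\tag{8}$$

Finally, $\mathbb E\|\zeta_j\|^2\le\frac2M(\sigma^2+\mathbb E\delta_j^2)$, $\Lambda_j\ge\lambda j$, and $d/M=K/(mn)\le1$. Therefore
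$$\frac32Z\le\frac3{\lambda M}\Big(\sigma^2A_J+\sum_jj\,\mathbb E\delta_j^2\Big)\le\frac{\sigma^2K}{mn}A_J+\frac12\sum_jj\,\mathbb E\delta_j^2 .\tag{9}$$
Summing Eq. 4 and inserting Eqs. 5–9 yields
$$A_J\big(\mathbb EF(p_J)-F(u)\big)+\frac{128}d\Sigma\le3+\frac{1024J}d+\frac{384}{d^2}+\frac{\sigma^2K}{mn}A_J .$$
Dividing by $A_J\ge J^2/2$ and using $J^{-2}\le n^{-2}+K^{-1}$ proves the risk bound.

Since $F(p_J)\ge0$ and $F(u)\le1$, the same inequality gives $128\,\Sigma/d\le1413J^2$, and so $W\le13K^2$. By Lm. 2, the expected communication is at most $m(6K+8+2\log_2K)\le14mK$. ∎

Adding up the epochs bounds both the regret and the communication.

**Proposition 4.** *For a smooth loss and noise level $\sigma$, the epoch protocol has $\mathbb EC_\Pi\le mb$ and regret $O(m+\sigma\sqrt{mT}+mT/b)$.*

*Proof.* The epoch lengths $n$ are distinct powers of two in $[T/(2m),T/2]$. So there are at most $1+\log_2m$ of them, and $\sum_n\sqrt{n/T}\le1+\sqrt2$. By Lm. 3, the expected communication is at most $14(1+\sqrt2)\,mb/34\le mb$.

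As $t_0\le2+2T/m$, Eq. 2 bounds the regret before round $t_0$ by $O(m+\sigma\sqrt{mT})$. The model of epoch $n$ has expected excess risk $O(n^{-2}+1/K_n)$. For $K_n\ge1$ this follows from Lm. 3 and $K_n^2\le mn/\sigma^2$. For $K_n<1$ it follows from $F(0)-F(u)\le\sigma+\frac12$. The model is used for at most $2mn$ predictions, so the remaining regret is of order at most
$$\sum_nmn\Big(\frac1{n^2}+\frac{\sqrt{T/n}}b+\frac\sigma{\sqrt{mn}}+\frac1{mn}\Big)=O\Big(m+\frac{mT}b+\sigma\sqrt{mT}+\log(2m)\Big).\qquad∎$$

We now show that no protocol does better. The argument is an information-theoretic form of Assouad's method, applied to what a single learner can know.

**Proposition 5.** *Consider the Gaussian kernel on $\mathbb R$ and $\ell(z,y)=\frac12(z-y)^2$. If a protocol has $\mathbb EC_\Pi\le mb$ on all pairs of noise level $\sigma$, then on one of them its regret is*
$$\Omega\big(m+\sigma\sqrt{mT}+\min\{mT/b,\ \sigma m\sqrt T\}\big).$$

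*Proof.* Choose points $x_1,\dots,x_N$ so far apart that all eigenvalues of their Gram matrix are at least $1/2$. Put $\rho=(2N)^{-1/2}$. For $\theta\in\{\pm1\}^N$, the minimum-norm interpolant $u_\theta$ of the values $\rho\theta_a$ has $\|u_\theta\|^2\le2N\rho^2=1$. Let $x$ be uniform on the points, and let $y$ be $u_\theta(x)$ plus centered Gaussian noise of variance $\sigma^2$. Then $F(u_\theta)=\sigma^2/2$ and $F(f)-F(u_\theta)=\frac12\|f-u_\theta\|_P^2$.

Draw $\theta$ uniformly. Let $V$ consist of all coins, the inputs of learner $i$ before round $t$, and the string it has received by then. Let $\iota_t^i$ be the mutual information between $\theta$ and $V$ in nats, and let $\mu_a=\mathbb E[\theta_a\mid V]$. Pinsker's inequality and the independence of the $\theta_a$ give $\sum_a\mathbb E\mu_a^2\le2\iota_t^i$. As $f_t^i$ is a function of $V$,
$$\mathbb E\big[F(f_t^i)-F(u_\theta)\big]\ge\frac{\rho^2}{2N}\sum_a(1-\mathbb E\mu_a^2)\ge\frac1{4N}\Big(1-\frac{2\iota_t^i}N\Big).\tag{10}$$

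The inputs are independent given $\theta$, and each carries information at most $\rho^2/(2\sigma^2)=1/(4N\sigma^2)$. Let $b_i$ be the expected number of bits that learner $i$ receives. The $b_i$ have average at most $b$. Putting a flag before each bit and one at the end makes the received string prefix-free, so its entropy is at most $2b_i+1$. Also, $V$ is a function of the coins and all earlier inputs. Hence
$$\iota_t^i\le\frac T{4N\sigma^2}+2b_i+1\qquad\text{and}\qquad \iota_t^i\le\frac{m(t-1)}{4N\sigma^2}.$$

We make three choices of $N$.

- For $N=\lceil2\sqrt T/\sigma+16b+8\rceil$, the first bound shows that $2\iota_t^i/N$ is at most $1/2$ on average over $i$. By Eq. 10, the regret averaged over $\theta$ is at least $mT/(8N)=\Omega(\min\{mT/b,\sigma m\sqrt T\})$.
- For $N=\lceil\sqrt{mT}/\sigma\rceil$, the second bound gives regret at least $mT/(8N)\ge\sigma\sqrt{mT}/16$.
- For $N=1$, the first round contributes at least $m/4$, and no round contributes a negative amount.

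The largest of the three bounds is at least a third of their sum. ∎

Learners that run SGD in isolation have regret at most $m\mathbf L(T)=O(m+\sigma m\sqrt T)$. Taking the better of this and the epoch protocol, Props. 4 and 5 prove our main result.

**Theorem 6.** *For all $m,T\in\mathbb N$, $b\ge0$, and $\sigma\in(0,1]$,*
$$R^*(m,T,b,\sigma)=\Theta\Big(m+\sigma\sqrt{mT}+\min\Big\{\frac{mT}b,\ \sigma m\sqrt T\Big\}\Big),$$
*with absolute constants and the convention $mT/0=\infty$.*

This determines the cost of consistency.

**Corollary 7.** *Let $\sigma^2T\ge m$. For every kernel and smooth loss, the epoch protocol is consistent with $m\sqrt{mT}/\sigma$ expected bits. For fixed $\sigma$ it is therefore efficient. Conversely, for every constant $c$ and all sufficiently large $m$, guaranteeing regret $c\,\sigma\sqrt{mT}$ requires $\Omega(m\sqrt{mT}/(c\sigma))$ bits in the worst case.*

*Proof.* For the first part, take $b=\sqrt{mT}/\sigma$ in Prop. 4 and note that $m\le\sigma\sqrt{mT}$. For the converse, Prop. 5 gives $\min\{mT/b,\sigma m\sqrt T\}=O(c\,\sigma\sqrt{mT})$. Once $\sqrt m$ exceeds a constant multiple of $c$, the minimum must be its first argument. ∎

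Without smoothness, as for the hinge loss or the absolute loss, the same protocol applies to a smoothed loss. The optimal trade-off then has a different exponent.

**Theorem 8.** *Let $T\ge m\log_2^2(2m)$. Over all kernels, all non-negative convex 1-Lipschitz losses, and all pairs with $F(u)\le1$, the minimax regret with $\mathbb EC_\Pi\le mb$ is*
$$\Theta\Big(\sqrt{mT}+\frac{mT}{\sqrt{T+b}}\Big).$$

*Proof.* For $b\le T$, isolated SGD attains the bound. For $b>T$ we use the Moreau envelope
$$\ell_\gamma(z,y)=\min_w\{\ell(w,y)+(z-w)^2/(2\gamma)\}.$$
It is non-negative, convex, and 1-Lipschitz, its derivative is $1/\gamma$-Lipschitz, and $\ell-\gamma/2\le\ell_\gamma\le\ell$. For $\gamma\le1$, the loss $\gamma\ell_\gamma$ thus satisfies the assumptions of Lm. 3 with $\sigma=\gamma$. With $\gamma=\max\{1/n,K^{-1/2}\}$, training on it gives excess $\ell$-risk at most
$$\frac\gamma2+\frac1\gamma\Big(\frac6{n^2}+\frac{3000}K+\gamma^2\Big)=O(\gamma).$$
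Run the epoch protocol with $K_n=\min\{\frac b{34}\sqrt{n/T},\,mn\}$. The zero model has excess risk at most 1. Summing as in Prop. 4 gives at most $mb$ expected bits and regret $O(m\log(2m)+\sqrt{mT}+mT/\sqrt b)$. The assumption on $T$ absorbs the first term.

For the lower bound, use the construction of Prop. 5 with the absolute loss and noiseless labels $y=u_\theta(x)$. Given $V$, the expected loss at $x_a$ is at least $\rho(1-|\mu_a|)\ge\rho(\frac34-\mu_a^2)$. So each prediction has expected loss at least $\rho(\frac34-2\iota_t^i/N)$. An input now carries at most one bit about $\theta$. Hence the average of $\iota_t^i$ over $i$ is at most $\min\{T+2b+1,mT\}$. Let $N$ be eight times this number, rounded up. The regret is then at least $mT\rho/2$, which has the claimed order. ∎

We now drop the assumption of a static distribution. Fix any input sequence and any reference models $u_1,\dots,u_T$ in the unit ball. Let $L(\mathbf u)$ be their cumulative loss and $L_0$ that of the zero model. Put
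$$D=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad r_t^i=\ell'(u_t(x_t^i),y_t^i)\,k(x_t^i,\cdot),\qquad \Gamma=\sum_t\|\mathbf r_t\|_*^2 .$$
For $D=0$, the argument behind Eq. 2 bounds the regret of serial SGD by $\frac1{2\eta}+\eta\sum_{t,i}\|r_t^i\|^2$. For continuous averaging with local step size $m\eta\le1/2$, it gives $\frac1{2\eta}+\eta\sum_t\|r_t\|^2$. The tree protocol retains the sum of these two bounds up to a factor 3.

**Theorem 9.** *For a smooth loss and every fixed input sequence, the tree protocol satisfies*
$$\mathbb EL_\Pi-L(\mathbf u)\le\frac{1+4\tau^2D}\eta+3\eta\Gamma,\qquad \mathbb EC_\Pi=O\big(m^2\eta T\tau^2+m\tau\log(2+\eta L_0)\big).$$

*Proof.* Write $f_t^i=h_t^i+e_t$, where $h_t^i\in\mathcal H$ is obtained from $f_t^i$ by replacing each $\hat g_I$ with $g_I$. Fix a pair $(t,i)$, evaluate all functions at $x_t^i$, and let $\delta_t^i=\ell'(f_t^i)-\ell'(u_t)$. By Eq. 1 and $\delta e\le\delta^2/4+e^2$,
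$$\ell(f_t^i)-\ell(u_t)\le\langle g_t^i,h_t^i-u_t\rangle+\ell'(u_t)\,e_t+e_t^2-\tfrac14(\delta_t^i)^2 .\tag{11}$$
The factor $\ell'(u_t)$ is deterministic and $e_t$ is a sum of martingale differences. So the second term has mean zero, even though the sketches influence later gradients.

Let $Q_l=\sum_{l(I)=l}\|\mathbf g_I\|_*^2$ and $\overline Q=\frac1\tau\sum_{l<\tau}Q_l$. For siblings $I,I'$ we have
$$2\langle\mathbf g_I,\mathbf g_{I'}\rangle_*=\|\mathbf g_{I\cup I'}\|_*^2-\|\mathbf g_I\|_*^2-\|\mathbf g_{I'}\|_*^2 .$$
The $\eta_l$ start at $2\eta$, fall by $\eta/\tau$ per level, and stay above $\eta$. Summation by parts therefore gives
$$\sum_{t,i}\langle g_t^i,h_t^i\rangle=-\sum_{l<\tau}\frac{\eta_l}2(Q_{l+1}-Q_l)\le\frac{3\eta}2Q_0-\frac\eta2\overline Q-\frac\eta2Q_\tau .\tag{12}$$
Since $Q_0\le2\Gamma+2(m+1)\sum_{t,i}(\delta_t^i)^2$ and $\eta\le1/(24m)$,
$$\frac{3\eta}2Q_0\le3\eta\Gamma+\frac14\sum_{t,i}(\delta_t^i)^2 .\tag{13}$$

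For a dyadic interval $I\ne[T]$ with parent $I^+$, let $v_I=u_{\min I}-u_{\min I^+}$. Then $u_t=u_1+\sum_{I\ni t}v_I$. On each level $\sum_I\|v_I\|\le D$, and always $\|v_I\|\le2$. Hence the sum of $\|v_I\|^2$ over all levels is at most $2\tau D$. Using $-\langle g_I,v_I\rangle\le\frac\eta{8\tau}\|g_I\|^2+\frac{2\tau}\eta\|v_I\|^2$, we get
$$-\sum_t\langle g_t,u_t\rangle\le\frac1{2\eta}+\frac\eta2Q_\tau+\frac\eta8\overline Q+\frac{4\tau^2D}\eta .\tag{14}$$

It remains to bound the sketching error. The number of calls for $I$ is independent of $\mathbf g_I$ and has mean $\nu_l$. So channel $l$ has $W_l\le\nu_l(\eta^{-2}+\mathbb EQ_l)$. Whether or not $\nu_l\ge1$, the second moment of $\hat g_I(x)-g_I(x)$ is at most $\nu_l^{-2}\,\mathbb E\sum_sw_s$, where the sum is over the calls for $I$. The errors of the intervals in $\mathcal I(t)$ are orthogonal, and each interval of level $l$ is used in $m2^l$ predictions. By Lm. 2 and the choice of $\kappa$,
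$$\sum_{t,i}\mathbb E\,e_t(x_t^i)^2\le\sum_{l<\tau}m2^l\,\frac{4\eta^2}{\nu_l^2}\,64W_l\le\frac1{8\eta}+\frac\eta8\mathbb E\overline Q .\tag{15}$$
Inserting Eqs. 12–15 into the sum of Eq. 11 yields
$$\mathbb EL_\Pi-L(\mathbf u)+\frac\eta4\mathbb E\overline Q\le\frac{1+4\tau^2D}\eta+3\eta\Gamma ,$$
which proves the loss bound.

For the communication, apply this inequality to $u_t=0$. Then $\Gamma\le4mL_0$ by Eq. 1, and $L_\Pi\ge0$, so $\eta^2\mathbb E\overline Q\le4+6\eta L_0$. Each channel is called $\kappa T/2$ times in expectation. Lm. 2 and Jensen's inequality give
$$\mathbb EC_\Pi\le3m\kappa T\tau+m\tau\log_2(80+96\eta L_0),$$
and $\kappa<4096\,m\eta\tau$. ∎

For the time-variant distributions considered in [1], this gives a shifting regret bound.

**Corollary 10.** *Let all inputs be independent, those of round $t$ with distribution $P_t$. Suppose that $u_t$ minimizes the risk under $P_t$ over $\mathcal H$, and that each $(P_t,u_t)$ has noise level $\sigma$. Given $B\ge1+4\tau^2D$, the tree protocol attains regret $O(mB+\sigma\sqrt{mTB})$ with $O(\sigma^{-1}m\sqrt{mTB}\,\log^2T)$ expected bits.*

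*Proof.* The $r_t^i$ are independent and centered, so $\mathbb E\Gamma\le2\sigma^2mT$. Eq. 1 gives $\mathbb EL_0\le2mT$. Apply Thm. 9 conditionally on the inputs with $\eta=\min\{1/(24m),\sqrt{B/(\sigma^2mT)}\}$, and use Jensen's inequality for the logarithm. ∎

If the best model stays fixed while the distributions change arbitrarily, we may take $B=1$. The instances of Prop. 5 are of this kind. So in the range of Cor. 7, the tree protocol is consistent and its communication is optimal up to the factor $\log^2T$.

## 4 Discussion

The number of support vectors need not appear in the communication bound of a kernel protocol. For smooth losses and fixed noise level, the criterion of [1] can be met against the whole unit ball, and the communication it allows is of exactly the necessary order.

The bounds also show where the criterion cannot be met. In the range of Cor. 7, the cost of consistency grows like $1/\sigma$ while the serial regret shrinks like $\sigma$. A smaller loss can thus require more communication, because the shared model has to be more accurate. For the absolute loss, Thm. 8 shows that every adaptive protocol has worst-case regret $\Omega(m\sqrt T)$, the same order as isolated learners. This holds for any compression method, and on instances where the reference model suffers no loss.

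Our protocols differ from dynamic averaging in several respects. They use gradients of a convex loss instead of a black-box update rule. They need shared randomness, the horizon, and bounds on the norm and the noise. Their guarantees hold in expectation, for inputs that do not depend on the coins. They also communicate on a schedule, so the dynamic protocol may send less on an easy stream. The lower bounds are worst-case statements, and a kernel with a rapidly decaying spectrum under $P$ may need fewer bits.

We did not allow information to be encoded in arrival times. If this is allowed, the entropy of what a learner receives is $O(b_i\log(2+T/b_i))$, as one sees by comparing the $T$ message lengths with geometric variables. The lower bounds then hold with $b\log(2+T/b)$ in place of $b$.

It remains open how much of the factor $\log^2T$ is necessary for time-variant distributions. A second question is whether one protocol can attain Thm. 6 without knowing $\sigma$ and also stop communicating on easy streams.
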